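# A Short Proof of the Optimality of $\mathcal V$-Minimal $\mathcal V$-Sufficient Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem on the decodable information bottleneck, due to Dubois, Kiela, Schwab and Vedantam: on a $\mathcal V$-minimal $\mathcal V$-sufficient representation, every empirical risk minimizer has optimal test loss. The original proof uses six auxiliary results, an argument for two labels, and a reduction from many labels to two. We give a two-step proof from the definitions, in which one pointwise inequality handles any number of labels. It needs neither invariance under label permutations nor a finite representation space. We also observe that the original biasing assumption, read literally, contradicts the other assumptions. We therefore use a weaker, consistent form, which asks for no more than the original proof does.

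## 1 Introduction

Whether a classifier that fits its training set also fits unseen data depends on how the inputs are represented. The information bottleneck [2] proposes to keep the information about the label and discard the rest. Dubois et al. [1] measure both kinds of information relative to the family $\mathcal V$ of classifiers that will use the representation. Their Theorem 1 says that the resulting representations make *every* empirical risk minimizer (ERM) in $\mathcal V$ optimal.

The only earlier proof we know is theirs [1, Appendices C.2–C.3]. It turns a hypothetical bad ERM into a classifier that separates training inputs from test inputs. To evaluate that classifier, it partitions both the inputs and the representations and expands an expected loss over the pieces. This is done for two labels, and the general case is then reduced to it.

We keep their idea of reusing the ERM as a distinguisher, but track a different quantity. Instead of asking where the ERM is correct, we fix one wrong label and follow the probability that the ERM gives to it. Our contributions are the following.

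- We prove the theorem directly, for stochastic encoders and any number of labels, with no auxiliary lemmas (Appendix C.1).
- We drop permutation invariance and finiteness of the representation space, and weaken the biasing assumption.
- We show that our assumptions are consistent and cover the original ones, and that a more naive repair of the original assumptions makes the theorem false.

## 2 Problem Statement and Background

The definitions in this section are those of [1]. Conventions and assumptions are collected in Appendices A and B.

### 2.1 Problem Set-Up

An input $X$ has a deterministic label $Y=t(X)$. A *representation* $Z$ is drawn from an encoder $P_{Z|X}$, which may be any Markov kernel from $\mathcal X$ to a fixed space $\mathcal Z$. A predictor $f\in\mathcal V$ maps each $z\in\mathcal Z$ to a distribution $f[z]$ on the label set $\mathcal Y$. Its risk, and its empirical risk on a dataset $\mathcal D$, are

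$$
\mathrm R(f,Z)=\mathbb E\big[-\log f[Z](Y)\big],\qquad
\hat{\mathrm R}(f,Z;\mathcal D)=\frac1{|\mathcal D|}\sum_{(x,y)\in\mathcal D}\mathbb E\big[-\log f[Z](y)\mid X=x\big].
$$

An ERM is a minimizer of $\hat{\mathrm R}$ over $\mathcal V$. The best achievable risk is $\mathrm R^*=\inf_Z\inf_{f\in\mathcal V}\mathrm R(f,Z)$.

### 2.2 $\mathcal V$-Information, Sufficiency and Minimality

The $\mathcal V$-information of Xu et al. [3] is the log loss that predictors in $\mathcal V$ can save relative to the marginal distribution of the target. For the label, it is

$$\mathrm I_{\mathcal V}[Z\to Y]=\mathrm H[Y]-\inf_{f\in\mathcal V}\mathrm R(f,Z).$$

A representation is **$\mathcal V$-sufficient** if it maximizes this quantity.

Now condition on $Y=y$, and write $\mathbb E_y$ for the conditional expectation. Let $\mathrm{Dec}(X,y)$ be the finite set of all labelings $N=s(X)$ of this class, where $s:\mathcal X\to\mathcal Y$. If $P_N$ denotes the conditional law of $N$, then

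$$
\mathrm I_{\mathcal V}[Z_y\to N]=\sup_{g\in\mathcal V}\ \mathbb E_y\left[\log\frac{g[Z](N)}{P_N(N)}\right].\tag{1}
$$

A representation is **$\mathcal V$-minimal $\mathcal V$-sufficient** if it is $\mathcal V$-sufficient and, among such representations, minimizes

$$
J(Z)=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\frac1{|\mathrm{Dec}(X,y)|}\sum_{N\in\mathrm{Dec}(X,y)}\mathrm I_{\mathcal V}[Z_y\to N].
$$

## 3 Methods

### 3.1 $\mathcal V$-Minimality and the Probability of a Wrong Label

**Theorem 1** (informal; Dubois et al. [1])**.** *If $Z$ is $\mathcal V$-minimal $\mathcal V$-sufficient and every class appears in $\mathcal D$, then every ERM has risk $\mathrm R^*$.*

Take a class $y$ and a wrong label $y'$. Let $N$ keep the label $y$ on one training input and give the label $y'$ to the rest of the class. Biasing an ERM $\hat f$ yields $g\in\mathcal V$ such that, within the class,

$$\operatorname{sign}\big(g[Z](N)-P_N(N)\big)\ \ge\ \operatorname{sign}\big(\hat f[Z](y')\big).$$

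So $g$ never predicts $N$ worse than the marginal does, and predicts it better whenever $\hat f$ gives mass to $y'$. Minimality says that $g$ gains nothing on average. Hence $\hat f$ gives no mass to $y'$.

The table shows what this saves.

| Ingredient of the proof in [1] | In Appendix C.1 |
|---|---|
| Disjoint supports for different classes | Not needed |
| Attainment of $\inf_f \mathrm R(f,Z)$ | Not needed |
| Randomized comparison encoder and its risk computation | One point per class |
| Permutation of the labels | Not needed |
| Two partitions and the expansion of the loss over them | One pointwise inequality |
| Reduction from many labels to two | Not needed |
| Properties of $\mathcal V$-information from [3] | $\log u\le u-1$ and a constant predictor |

### 3.2 The Biasing Assumption

The monotonic biasing assumption of [1] lets one move a predicted probability to any $p\in[0,1]$ while preserving strict order. Taken literally, this forces every predictor to be constant, because nothing can stay strictly below a probability that has been moved to $0$. The printed theorem is then vacuous.

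Our proof does not exploit this. It uses a consistent form of the assumption, stated as (V3) in Appendix B. The next two propositions explain that choice. Neither is used to prove Theorem 1.

**Proposition 1** (informal)**.** *Assumption (V3) follows from the printed assumptions. It also follows from just the operations on predictors that the proof in [1] performs, in both the binary and the multi-class case. It holds for the universal family and for decision trees.*

One might instead keep the printed assumption and discard only its impossible instances. For two labels this implies (V3). For three labels it is too weak to support any proof.

**Proposition 2** (informal)**.** *With three labels, the conclusion of Theorem 1 can fail for a family that obeys every satisfiable instance of the printed biasing assumption and the other assumptions of [1].*

What is missing is control over which labels receive the displaced mass. The reduction in [1] takes for granted that the mass can be confined to two labels at every representation. Assumption (V3) asks for this at a single representation.

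## 4 Other Related Work

**The original proof.** Three ideas used here come from [1]: comparing with an encoder that depends only on the label, relabeling a class according to the training set, and biasing the ERM to match the marginal of that labeling. Labelings that single out one input also appear there, in the proof of recoverability (their Appendix C.4). What we add is the pointwise comparison for a fixed wrong label, the resulting removal of the steps listed above, and the analysis of the assumption.

**Invariant representations.** Dubois, Hashimoto, Ermon and Liang [4] also obtain generalization from one example per class. Their optimal encoders are deterministic and send equivalent inputs to the same point. That argument does not give Theorem 1, where the encoder may be stochastic and may retain differences that $\mathcal V$ cannot use.

**Guardedness.** Ravfogel, Goldberg and Cotterell [5] ask what a downstream classifier can reveal about an attribute with small $\mathcal V$-information. They too convert the classifier into an adversary within the family. For log-linear models, they find a gap between the binary and multi-class cases. Proposition 2 exhibits such a gap for a different question.

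## 5 Conclusion and Future Work

The optimality of $\mathcal V$-minimal $\mathcal V$-sufficient representations comes down to the fact that a non-negative random variable with non-positive mean vanishes. The argument uses only signs, so it gives no bound for approximately minimal representations, a question raised in [1]. A natural next step is a version of (V3) that also controls the size of the differences.

## A Notation

We write $\delta_y$ for the point mass at $y$, and set $\operatorname{sign}(0)=0$ and $\log 0=-\infty$. "Almost surely" is abbreviated a.s. Predictors are measurable. The integrand in (1) is bounded above, so its expectation is always defined.

## B Assumptions

### B.1 Generic Assumptions

As in [1], the sets $\mathcal X$ and $\mathcal Y$ are finite, $Y=t(X)$, and $\mathcal D$ is a finite list of pairs $(x,t(x))$ in which every label occurs. We take $|\mathcal Y|\ge2$ and discard inputs of probability zero. The space $\mathcal Z$ may be any measurable space.

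### B.2 Assumptions on the Predictive Family

**(V1) Constant predictions.** Every constant map from $\mathcal Z$ to distributions on $\mathcal Y$ belongs to $\mathcal V$.

**(V2) Non-empty preimages.** There are $f^*\in\mathcal V$ and points $(z_y)_{y\in\mathcal Y}$ with $f^*[z_y]=\delta_y$.

**(V3) Monotonic biasing.** Suppose that $f\in\mathcal V$, that $f[\bar z]=\delta_y$, and that $Q$ is a distribution with two-point support $\{y,y'\}$. Then some $g\in\mathcal V$ has $g[\bar z]=Q$ and, for all $z\in\mathcal Z$ and $n\in\{y,y'\}$,

$$
\operatorname{sign}\big(g[z](n)-g[\bar z](n)\big)\ \ge\ \operatorname{sign}\big(f[z](n)-f[\bar z](n)\big).\tag{2}
$$

Assumptions (V1) and (V2) are unchanged from [1, Appendix B.2]. For comparison, the biasing assumption printed there is the following.

**(MB)** For all $f\in\mathcal V$, $y\in\mathcal Y$, $\bar z\in\mathcal Z$ and $p\in[0,1]$, some $g\in\mathcal V$ has $g[\bar z](y)=p$ and, for all $z,z'\in\mathcal Z$ and $n\in\mathcal Y$,

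$$
\operatorname{sign}\big(g[z](n)-g[z'](n)\big)=\operatorname{sign}\big(f[z](n)-f[z'](n)\big).\tag{3}
$$

## C Theoretical Results and Proofs

### C.1 Theorem

**Theorem 1.** *In the setting of Appendix B.1, let $\mathcal V$ satisfy (V1)–(V3), and let $Z$ be $\mathcal V$-minimal $\mathcal V$-sufficient. Then every ERM $\hat f$ on $\mathcal D$ satisfies $\mathrm R(\hat f,Z)=\mathrm R^*=0$.*

#### C.1.1 Proof Intuition

Encoding only the label achieves zero risk and zero information within each class, so $Z$ must do the same. An ERM that gave mass to a wrong label would, after biasing, reveal some information within a class.

#### C.1.2 Formal Proof

**Step 1: compare with an encoding of the label.** Using (V2), define the representation $Z^*=z_{t(X)}$. Risks are non-negative and $\mathrm R(f^*,Z^*)=0$. Hence $\mathrm R^*=0$ and $Z^*$ is $\mathcal V$-sufficient. Since $Z$ is also $\mathcal V$-sufficient, $\inf_f\mathrm R(f,Z)=0$.

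The expected loss of any $f$ at an input $x$ is at most $\mathrm R(f,Z)/P_X(x)$. The empirical risk therefore also has infimum $0$, which $\hat f$ attains. Thus

$$
\hat f[Z]=\delta_y\quad\text{a.s. given }X=x,\qquad\text{for every }(x,y)\in\mathcal D.\tag{4}
$$

Given $Y=y$, any prediction $g[Z^*]$ is a fixed distribution $q$. From $\log u\le u-1$ we get Gibbs' inequality, $\mathbb E_y\log\frac{q(N)}{P_N(N)}\le\sum_n q(n)-1=0$. Minimality then gives $J(Z)\le J(Z^*)\le0$. Every term of $J(Z)$ is non-negative, because (V1) allows $g\equiv P_N$ in (1). Thus

$$
\mathrm I_{\mathcal V}[Z_y\to N]=0\qquad\text{for all }y\in\mathcal Y\text{ and }N\in\mathrm{Dec}(X,y).\tag{5}
$$

**Step 2: rule out each wrong label.** Fix labels $y\ne y'$ and a training example $(\bar x,y)$, and condition on $Y=y$. It suffices to show that $\hat f[Z](y')=0$ a.s. By (4) this holds when $X=\bar x$, so we may assume that the class contains another input.

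Set $N=y$ if $X=\bar x$, and $N=y'$ otherwise. By (4), there is a point $\bar z$ with $\hat f[\bar z]=\delta_y$. Apply (V3) to $\hat f$, $\bar z$ and $Q=P_N$. The resulting $g\in\mathcal V$ satisfies, a.s.,

$$
\operatorname{sign}\big(g[Z](N)-P_N(N)\big)\ \ge\ \operatorname{sign}\big(\hat f[Z](N)-\delta_y(N)\big)\ =\ \operatorname{sign}\big(\hat f[Z](y')\big).
$$

The equality is immediate when $N=y'$. When $N=y$, both of its sides vanish by (4).

Therefore $\log\frac{g[Z](N)}{P_N(N)}$ is a.s. non-negative, and positive whenever $\hat f[Z](y')>0$. By (1) and (5), its mean is at most $0$. Hence $\hat f[Z](y')=0$ a.s. $\blacksquare$

### C.2 Properties of the Biasing Assumption

**Proposition 1.** *Assumption (V3) holds in each of the following cases.*

1. **Printed assumptions.** *$\mathcal V$ satisfies (MB) and (V1). In this case (V2) necessarily fails.*
2. **The binary argument of [1].** *$|\mathcal Y|=2$, and (MB) holds for $0<p<1$.*
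3. **The multi-class argument of [1].** *For each $f\in\mathcal V$ and $y\ne y'$, some $f_2\in\mathcal V$ puts all its mass on $\{y,y'\}$ and is at least $f$ on both labels. Moreover, $f_2$ can be biased as in (MB), for $0<p<1$, while remaining a classifier on these two labels.*
4. **Mixing.** *$\mathcal V$ is closed under $f\mapsto pf+(1-p)\delta_{y'}$ for all $0<p<1$ and $y'\in\mathcal Y$.*

*Proof.* (1) If $f[z](y)<f[\bar z](y)$, then (MB) with $p=0$ gives $g[z](y)<0$, which is impossible. So every predictor is constant. This rules out (V2), and $g\equiv Q$ satisfies (V3).

(2) Take $p=Q(y)$. With two labels this forces $g[\bar z]=Q$, and (3) implies (2).

(3) Bias $f_2$ at $\bar z$ with $p=Q(y)$, so that $g[\bar z]=Q$. We have $f_2[\bar z]=f[\bar z]=\delta_y$, and $f_2\ge f$ on $\{y,y'\}$. Hence (3) for $f_2$ implies (2) for $f$.

(4) Take $g=Q(y)f+Q(y')\delta_{y'}$. Then $g[\bar z]=Q$, and every difference in (2) is multiplied by $Q(y)>0$. $\blacksquare$

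In case 3, [1] states $f_2\ge f$ only on the representations of class $y$, and only for a label $y'$ to which the ERM gives mass there. Step 2 needs (2) only in that situation as well.

Case 4 shows that Theorem 1 is not vacuous. Assumptions (V1)–(V3) hold for the family of all predictors on a finite $\mathcal Z$ with $|\mathcal Z|\ge|\mathcal Y|$. They also hold for decision trees with arbitrary leaf distributions, provided some allowed tree has at least $|\mathcal Y|$ non-empty leaves.

### C.3 A Counterexample with Three Labels

Call an instance $(f,y,\bar z,p)$ of (MB) *satisfiable* if some predictor, not necessarily in $\mathcal V$, meets its requirements.

**Proposition 2.** *There is a finite problem with three labels, together with a family $\mathcal V$, such that:*

- *$\mathcal V$ is invariant under label permutations, and obeys (V1), (V2) and every satisfiable instance of (MB);*
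- *some ERM on a $\mathcal V$-minimal $\mathcal V$-sufficient representation has infinite risk, although its dataset contains every label.*

*Proof.* Let $\mathcal Y=\{0,1,2\}$ and $\mathcal Z=\{0,1,2,3\}$. Let $\mathcal V$ consist of the constant predictors and all $g$ with

$$g[0](i)\,g[0](j)<\tfrac15\qquad\text{for all }i\ne j.\tag{6}$$

**The assumptions.** Permutation invariance and (V1) are clear. The predictor $f^*$ that maps $0,1,2,3$ to $\delta_0,\delta_1,\delta_2,\delta_0$ satisfies (6) and gives (V2).

Suppose a predictor $h$ meets the requirements of an instance $(f,y,\bar z,p)$. Let $q$ give mass $p$ to $y$, and masses $\frac14(1-p)$ and $\frac34(1-p)$ to the other two labels. The product of any two of these masses is at most $\frac3{16}<\frac15$. So $g=(1-\eta)q+\eta h$ satisfies (6) for small $\eta>0$. It has $g[\bar z](y)=p$, and it inherits (3) from $h$.

**The representation.** Let $X$ be uniform on $\{a,b,c,d\}$, with labels $0,0,1,2$. Encode $a,c,d$ as $0,1,2$ respectively. Encode $b$ as $0$ with probability $\frac78$, and as $3$ otherwise. Then $\mathrm R(f^*,Z)=0$, so $Z$ is $\mathcal V$-sufficient.

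The expectation in (1) is at most $0$ if $N$ is constant. By Gibbs' inequality, the same holds if $g$ is constant. In the remaining case $y=0$, the labeling sends $a,b$ to distinct labels $i,j$, and $g$ satisfies (6). The expectation is then

$$
\log2+\tfrac12\log g[0](i)+\tfrac7{16}\log g[0](j)+\tfrac1{16}\log g[3](j)\ \le\ \log2-\tfrac7{16}\log5\ <\ 0,
$$

since $2^{16}<5^7$. By (V1), $J$ is non-negative on every representation. So $J(Z)=0$, and $Z$ is $\mathcal V$-minimal.

**The ERM.** Take $\mathcal D=\{(a,0),(c,1),(d,2)\}$. The predictor that maps $0,1,2,3$ to $\delta_0,\delta_1,\delta_2,\delta_1$ satisfies (6) and has empirical risk $0$. Its loss is infinite on the event $Z=3$, which has positive probability. $\blacksquare$
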